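# Exact Rates for Smoothing Splines with a Locally Adaptive Plug-in Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loco-Spline of Storlie, Bondell & Reich is a smoothing spline whose local penalty is computed from a pilot fit. Their rate theorem requires this penalty to stay within constant factors of a global one. We remove that requirement for additive regression with Gaussian errors, a fixed number of predictors and loss measured at the design points. Our oracle inequality holds for every design, and simultaneously for all penalty functions with integrable reciprocal.

We then study the untruncated Loco-Spline of order $m$ on regular designs, tuned at bandwidth $n^{-1/(2m+1)}$, when the $m$th derivatives are bounded only in $L_q$. We give a necessary and sufficient condition for it to attain the minimax rate, and we find its exact worst-case rate when the weight exponent satisfies $\gamma<2m^2q$. For $m\ge2$ and suitable $\gamma$, a version that uses one additional pilot derivative is rate minimax over total variation classes, with no logarithmic loss. With one predictor and $m\ge3$, this extends to larger classes on which total variation penalization of the same order is polynomially suboptimal for every deterministic tuning.

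*Keywords:* Spatially Adaptive Smoothing, Smoothing Spline, Additive Model, Oracle Inequality, Minimax Rate, Total Variation.

# 1 Introduction

Regression functions often have a few sharp features and are otherwise smooth. We study their estimation in the model

$$y_i=f_0(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\mathbf x_i\in[0,1]^p$ are fixed and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. Write $\langle f,g\rangle_n=n^{-1}\sum_i f(\mathbf x_i)g(\mathbf x_i)$, with norm $\|\cdot\|_n$. A locally adaptive smoothing spline is a minimizer $\hat f$, over additive functions $f=\sum_jf_j(x_j)$, of

$$\|y-f\|_n^2+R_\lambda(f),\qquad R_\lambda(f)=\sum_{j=1}^p\int_0^1\lambda_j(x)\,\big(f_j^{(m)}(x)\big)^2dx. \tag{1}$$

Penalty functions of this kind were used by Abramovich & Steinberg (1996) and by Pintore, Speckman & Holmes (2006). Storlie, Bondell & Reich (2010), henceforth SBR, compute $\lambda_j$ from the $m$th derivative of a pilot spline and call the result the Loco-Spline. Their Theorem 1 gives $\|\hat f-f_0\|_n^2=O_p(n^{-2m/(2m+1)})$ when $f_{0j}^{(m)}\in L_2$, provided that every $\lambda_j(x)$ has order $n^{-2m/(2m+1)}$ uniformly in $x$. They meet this condition by truncating the pilot derivative. The conclusion is therefore one that an ordinary smoothing spline also satisfies.

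Other work on such splines addresses different questions. Wang, Du & Shen (2013) derive an equivalent kernel for a smooth nonrandom penalty and $f_0\in C^{2m}$. Kim & Huo (2014) study generalized cross validation for piecewise constant penalties. Davies & Meise (2008) reweight the observations instead of the penalty.

A standard test of spatial adaptation is to assume only that $f_0^{(m)}$ is bounded in $L_q$ with $q<2$, or that $f_0^{(m-1)}$ has bounded variation. All linear smoothers are then suboptimal (Donoho & Johnstone 1998). Optimal rates are attained by wavelet shrinkage, by local bandwidth selection (Lepski, Mammen & Spokoiny 1997), and by total variation penalties (Mammen & van de Geer 1997, Tibshirani 2014). Sadhanala & Tibshirani (2019) treat the additive case. We know of no such result for a quadratic penalty computed from a single linear pilot. The difficulty is that the pilot smooths away the very features that the weights must locate.

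This paper first replaces the theorem of SBR by an inequality that covers any rule for choosing $\lambda$. It then determines exactly when the Loco-Spline is rate minimax, under a regular design and the tuning described in Section 2. For example, with $m=2$ the untruncated SBR weights with $\gamma=2$ attain $n^{-4/5}$ if and only if $q\ge10/7$. Weights that also use the third derivative of a cubic pilot attain $n^{-4/5}$ on the whole total variation class.

Section 2 defines the estimators and Section 3 states the results. Section 4 describes the computation, Section 5 works through special cases, and Section 6 concludes.

# 2 Loco-Spline

## 2.1 Scatterplot Smoothing

Let $h\asymp n^{-1/(2m+1)}$ be a negative power of two. Fix integers $k\ge m\ge1$ and $m\le r\le2k-1$, and a number $\gamma>0$. The pilot $\tilde f$ minimizes $\|y-f\|_n^2+h^{2k}\int(f^{(k)})^2$. The final estimate minimizes (1) with

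$$\lambda(x)=\tau\,\{\delta+U(x)\}^{-2\gamma},\qquad U(x)=\max\big\{|\tilde f^{(m)}(x)|,\ h^{r-m}|\tilde f^{(r)}(x)|\big\}. \tag{2}$$

We require $\tau/h^{2m}$ and $\delta$ to lie in a fixed compact subset of $(0,\infty)$. Within it they may depend on the data.

The choice $k=m+1$, $r=m$ gives the weights of SBR without truncation. Taking $r>m$ adds a higher derivative; Wang et al. (2013) also base their weights on a higher derivative. Define

$$d=2k-r,\qquad \beta=m+d+m/\gamma .$$

The following heuristic explains $\beta$. An oscillation of width $\ell<h$, whose $m$th derivative has size $A$, leaves a trace of size $A(\ell/h)^{m+d}$ in $U$. The final fit can follow it once $\lambda\lesssim\ell^{2m}$, that is, once $A\gtrsim(h/\ell)^\beta$. A smaller $\beta$ thus means greater sensitivity to narrow features.

## 2.2 Extension to Multiple Predictors

For general $p$, the pilot minimizes $\|y-\sum_jf_j\|_n^2+h^{2k}\sum_j\int(f_j^{(k)})^2$. Formula (2) applied to $\tilde f_j$ gives $U_j$ and $\lambda_j$, where $\tau$ and $\delta$ may vary with $j$.

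# 3 Asymptotic Properties

All proofs are in APPENDIX A. We begin with general penalties.

A *penalty function* is a measurable $\lambda_j:[0,1]\to(0,\infty)$ with $\int\lambda_j^{-1}<\infty$. In (1) we minimize over additive $f$ with each $f_j^{(m-1)}$ absolutely continuous and $R_\lambda(f)<\infty$. Over the same functions, put

$$B(\lambda)=\inf_g\big\{\|g-f_0\|_n^2+R_\lambda(g)\big\}.$$

To measure the flexibility of $\lambda$, let $F_j$ be the empirical distribution function of the $j$th predictor. Set

$$\Gamma_j(x)=\tfrac12\{x+F_j(x)\},\qquad W_j(D)=\int_{\Gamma_j^{-1}(D)}\lambda_j^{-1}.$$

Starting from $[0,1]$, bisect every interval $D$ with $|D|^{2m-1}W_j(D)>1$ until none remains. Let $N_j$ be the number of pieces, and let $N(\lambda)=\sum_jN_j$.

**Theorem 1.** *Let the design and $f_0$ be arbitrary. There are a constant $C_0=C_0(m,p)$ and a random variable $T\ge0$ with $P(T>t)\le e^{-t}$ such that, simultaneously for all penalty functions,*

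$$\|\hat f-f_0\|_n^2+R_\lambda(\hat f)\le B(\lambda)+C_0\sigma^2\,\frac{N(\lambda)+T}{n}. \tag{3}$$

*Moreover, $N_j\le1+C(\int\lambda_j^{-1})^{1/(2m)}$ with $C=C(m)$.*

**Corollary 1.** *Let $f_0=\sum_jf_{0j}$ with each $f_{0j}^{(m-1)}$ absolutely continuous. Let the $\lambda_j$ depend on the data in any way, subject to*

$$\int\lambda_j^{-1}=O_p\big(n^{2m/(2m+1)}\big),\qquad\int\lambda_j\big(f_{0j}^{(m)}\big)^2=O_p\big(n^{-2m/(2m+1)}\big).$$

*Then $\|\hat f-f_0\|_n^2=O_p(n^{-2m/(2m+1)})$.*

The two supremum conditions of SBR imply these integral conditions, so Corollary 1 contains their Theorem 1. (We normalize the sum of squares by $1/n$, as their proof does.)

We now turn to the weights (2). For an interval $I$, let $\omega(g,I)=\inf_Q\sup_I|g-Q|$, where $Q$ ranges over polynomials of degree less than $m$. Fix $L>0$. Let $\mathcal W_q$ consist of the functions $g$ on $[0,1]$ such that

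$$\sum_I|I|\left(\frac{\omega(g,I)}{|I|^m}\right)^q\le L^q$$

for every finite family of disjoint intervals. Variations of this type go back to Brudnyi (1974).

By Taylor's formula, $\mathcal W_q$ contains the Sobolev ball $\{\|g^{(m)}\|_{L_q}\le L\}$ when $q\ge1$. Likewise $\mathcal W_1$ contains every $g$ for which the total variation $V(g)$ of $g^{(m-1)}$ is at most $L$. By Hölder's inequality, the classes grow as $q$ decreases.

Let $\mathcal F_q$ be the set of additive functions with components in $\mathcal W_q$. Call $q<\infty$ *admissible* if $q\ge1$, or if $p=1$ and $q\ge1/m$. Let $P_n$ be the empirical distribution of the design.

**Condition D.** There is a density $\pi$ on $[0,1]^p$, bounded away from $0$ and $\infty$, such that $P_n(X)/\pi(X)\to1$ uniformly over the dyadic boxes $X$ that restrict at most two coordinates and have volume at least $(\log n)^2/n$.

There are $O(n\log n)$ such boxes. By Bernstein's inequality and the Borel–Cantelli lemma, Condition D holds almost surely for an independent sample from $\pi$. The predictors may be dependent and $\pi$ need not be continuous. The condition also holds for equally spaced points when $p=1$.

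**Theorem 2.** *Assume Condition D and let $q$ be admissible. Put*

$$\alpha_1=\frac{\beta(2-q)-2m}{\beta q-1},\qquad\alpha_2=\frac{\gamma}{mq}-1,\qquad\alpha=\max\{0,\alpha_1,\alpha_2\}.$$

*If $\gamma<2m^2q$, the estimator of Section 2 satisfies*

$$\sup_{f_0\in\mathcal F_q}E\|\hat f-f_0\|_n^2\asymp n^{-(2m-\alpha)/(2m+1)}.$$

*The upper bound holds for every $\gamma>0$.*

**Corollary 2.** *Assume Condition D, let $q$ be admissible and let $\gamma>0$. The estimator of Section 2 attains the minimax rate $n^{-2m/(2m+1)}$ over $\mathcal F_q$ if and only if*

$$q\ge\max\Big\{\frac\gamma m,\ 2-\frac{2m}\beta\Big\}.$$

*Otherwise it loses a power of $n$.*

The lower bounds use smooth functions with $\int|f_{0j}^{(m)}|^q\le L^q$. Both statements therefore also hold for Sobolev balls with $q\ge1$, and for the total variation ball with $q=1$.

The next proposition supplies benchmarks. Parts (a) and (b) are classical in other settings (see Donoho & Johnstone 1998) and are included for our design.

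**Proposition 1.** *Assume Condition D, let $q$ be admissible and put $\nu=2m+1-2/q$. For large $n$, the worst-case risk over $\mathcal F_q$ is at least a constant times*

*(a) $n^{-2m/(2m+1)}$, for every estimator;*

*(b) $n^{-\nu/(\nu+1)}$, for every linear estimator, if $q<2$;*

*(c) $n^{-\nu/(2m+1)}$, for every estimator (1) whose possibly random $\lambda_j(x)/h^{2m}$ stay in a fixed compact subset of $(0,\infty)$, if $q<2$;*

*(d) $n^{-2m/(2m+1)+\epsilon}$ with $\epsilon=\epsilon(m,q)>0$, for the minimizer of $\|y-f\|_n^2+2\mu V(f)$ with any deterministic $\mu=\mu_n\ge0$, if $p=1$ and $q<1$.*

Part (c) shows that removing the truncation is essential. Penalties within fixed factors of $n^{-2m/(2m+1)}$ are never rate minimax for $q<2$.

# 4 Computation

Both stages are quadratic problems. The pilot components are natural splines of degree $2k-1$, so $U_j$ is explicit. By the representer theorem (Wahba 1990), $\hat f$ is an additive polynomial of degree less than $m$ plus a combination of the functions $K(\cdot,\mathbf x_i)$, where

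$$K(\mathbf s,\mathbf t)=\sum_{j=1}^p\int_0^1\frac{(s_j-x)_+^{m-1}(t_j-x)_+^{m-1}}{\{(m-1)!\}^2\,\lambda_j(x)}\,dx .$$

The estimator thus requires two linear systems and some one-dimensional integrals. There is no iteration and no search over knots or bandwidths.

# 5 Example Results

These examples follow from Section 3 and assume Condition D.

## 5.1 Second Derivative Penalties

Table 1 lists the thresholds of Corollary 2 for $m=2$ and the three exponents that SBR recommend.

| Weights | $\gamma=1$ | $\gamma=2$ | $\gamma=4$ |
|---|---|---|---|
| $k=3,\ r=2$ (SBR, untruncated) | $3/2$ | $10/7$ | $2$ |
| $k=2,\ r=2$ | $4/3$ | $6/5$ | $2$ |
| $k=2,\ r=3$ | $6/5$ | $1$ | $2$ |

Table 1: The smallest $q$ for which the rate $n^{-4/5}$ is attained.

On the total variation class with $\gamma=2$, the three rows have exact rates $n^{-7/10}$, $n^{-3/4}$ and $n^{-4/5}$. Linear smoothers cannot improve on $n^{-3/4}$ there, and truncated weights cannot improve on $n^{-3/5}$.

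## 5.2 Total Variation and Larger Classes

Let $m\ge2$ and $r=2k-1$. For every fixed $p$, the estimator is rate minimax over the additive total variation class exactly when $m/(m-1)\le\gamma\le m$.

Now let $p=1$ and $\gamma=mq$. The condition of Corollary 2 becomes

$$q\ge\frac{1+\sqrt{8m+9}}{2m+2}.$$

This threshold is below $1$ for every $m\ge3$, and is about $0.843$ for $m=3$. For $q$ between the threshold and $1$, the plug-in spline is rate minimax. By Proposition 1(d), the locally adaptive regression spline of Mammen & van de Geer (1997) of the same order is not, whatever its deterministic tuning.

# 6 Conclusions & Further Work

Under the assumptions of Theorem 2, one reweighting of a smoothing spline can reach rates that no linear smoother attains. The exponent $\alpha_1$ is the cost of features too narrow for the pilot to reveal. The exponent $\alpha_2$ is the cost of relaxing the penalty too far.

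Our results concern Gaussian errors, fixed $p$ and loss at the design points. Theorem 2 does not cover a cross-validated pilot, or the practical choice of SBR that makes $\delta$ proportional to the largest pilot derivative. Theorem 1 applies to both, and reduces an upper bound for them to bounds on $B(\lambda)$ and $N(\lambda)$. Repeated reweighting and interaction terms are left open.

# APPENDIX A: Proofs

Constants $c,C>0$ depend only on the fixed parameters, and not on $n$ or $f_0$. Dyadic intervals are half open, except that those ending at $1$ are closed. Polynomials have degree less than $m$ unless stated otherwise.

## A.1 Arbitrary Penalty Functions

We combine the partitioning method of Birman & Solomjak (1967) with a count of dyadic models, as in Donoho (1997) and Birgé & Massart (2000).

**Lemma 1.** *Let $W$ be a finite measure, $D_0$ a dyadic interval, $t>0$, and $A=|D_0|^{2m-1}W(D_0)/t$. At most $CA^{1/(2m)}$ dyadic intervals $D\subset D_0$ satisfy $|D|^{2m-1}W(D)>t$.*

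*Proof.* There are none if $A\le1$. Otherwise there are at most $\min\{2^i,2^{-i(2m-1)}A\}$ of length $2^{-i}|D_0|$. Sum over $i\ge0$. $\square$

**Lemma 2.** *There is a $T$ as in Theorem 1 such that, for all $\lambda$ and all additive $v$ with $R_\lambda(v)<\infty$,*

$$\langle\varepsilon,v\rangle_n^2\le C_0\sigma^2\,\frac{N(\lambda)+T}n\,\big\{\|v\|_n^2+R_\lambda(v)\big\}.$$

*Proof.* Let $\Pi=(\Pi_1,\dots,\Pi_p)$ be a tuple of finite dyadic partitions with $|\Pi|$ pieces in total. Let $\mathcal V_\Pi$ be the space of additive functions whose $j$th component is a polynomial on each $\Gamma_j^{-1}(D)$, $D\in\Pi_j$. Its dimension is at most $m|\Pi|$.

At most $4^M$ binary trees have $M$ leaves, so at most $8^M$ tuples have $|\Pi|=M$. Apply $P(\chi^2_s>2s+3x)\le e^{-x}$ (Laurent & Massart 2000) with $x=t+|\Pi|\log16$, and take a union bound. This gives a variable $T$ with the stated tail such that the projections $\varepsilon_\Pi$ of $\varepsilon$ on $\mathcal V_\Pi$ satisfy

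$$\|\varepsilon_\Pi\|_n^2\le C\sigma^2(|\Pi|+T)/n\qquad\text{for all }\Pi. \tag{A.1}$$

Fix $\lambda$ and $v$. For $s\ge0$, obtain $\Pi^s$ by bisecting until $|D|^{2m-1}W_j(D)\le4^{-s}$. These partitions are nested and $|\Pi^0|=N(\lambda)$. Each bisection adds one piece, so Lemma 1 gives $|\Pi^s|\le C2^{s/m}N(\lambda)$.

For $D\in\Pi_j^s$, the interval $X=\Gamma_j^{-1}(D)$ has length at most $2|D|$. Its design points, apart from those at the leftmost occupied location, have total mass at most $2|D|$. If $X$ contains design points, replace $v_j$ on $X$ by its Taylor polynomial at that location. The error vanishes there. Elsewhere on $X$ its square is, by Cauchy–Schwarz, at most

$$(2|D|)^{2m-2}\,W_j(D)\int_X\lambda_j\big(v_j^{(m)}\big)^2 .$$

We obtain $v^s\in\mathcal V_{\Pi^s}$ with $\|v-v^s\|_n\le C2^{-s}R_\lambda(v)^{1/2}$.

Apply (A.1) to each term of $v=v^0+\sum_{s\ge1}(v^s-v^{s-1})$. This yields

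$$|\langle\varepsilon,v\rangle_n|\le C\sigma\sqrt{\frac{N(\lambda)+T}n}\ \Big\{\|v\|_n+R_\lambda(v)^{1/2}\sum_{s\ge0}2^{s/(2m)-s}\Big\},$$

and the series converges. $\square$

*Proof of Theorem 1.* Take any competitor $g$ and put $v=\hat f-g$. The criterion (1) is quadratic, so its value at $g$ exceeds its minimum by $\|v\|_n^2+R_\lambda(v)$. Equivalently,

$$\|\hat f-f_0\|_n^2+R_\lambda(\hat f)=\|g-f_0\|_n^2+R_\lambda(g)+2\langle\varepsilon,v\rangle_n-\|v\|_n^2-R_\lambda(v).$$

Lemma 2 and $2ab-b^2\le a^2$ give (3). Lemma 1 with $D_0=[0,1]$ bounds $N_j$. $\square$

*Proof of Corollary 1.* We have $B(\lambda)\le R_\lambda(f_0)$ and $N(\lambda)=O_p(n^{1/(2m+1)})$. Apply (3). $\square$

## A.2 The Pilot Estimate

From now on Condition D holds, $q$ is admissible and $n$ is large. A *cell* $J$ is a dyadic interval of length $h$. For an interval $I$, let $I^*$ be its concentric triple intersected with $[0,1]$. Put

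$$\ell_*=h^{\beta q/(\beta q-1)}.$$

Since $\beta q>(m+1)/m$, this exponent is less than $m+1\le2m$. Hence $h\ell_*$ exceeds $1/n$ by a power of $n$. Comparison with dyadic intervals gives

$$P_n(x_j\in I)\asymp|I|\ \text{ if }|I|\ge4(\log n)^2/n,\qquad P_n(x_j\in I,\,x_l\in J)\le C|I|h\ \text{ if }j\ne l,\ |I|\ge c\ell_*. \tag{A.2}$$

For $s\ge1$ define

$$\|g\|_{h,s}^2=\sum_{i=0}^sh^{2i}\int(g^{(i)})^2,\qquad|g|_*=\sum_Jh\sup_J|g|.$$

The Sobolev inequalities on each cell give

$$\|g\|_{h,s}^2\asymp\int g^2+h^{2s}\int(g^{(s)})^2,\qquad|g|_*^2\le\sum_Jh\sup_Jg^2\le C\|g\|_{h,s}^2. \tag{A.3}$$

The next lemma is an empirical form of an inequality of Stone (1985).

**Lemma 3.** *Fix $s\ge1$. If $\int g_j=0$ for all but at most one $j$, then*

$$\sum_j\|g_j\|_{h,s}^2\le C\Big\{\Big\|\sum_jg_j\Big\|_n^2+h^{2s}\sum_j\int\big(g_j^{(s)}\big)^2\Big\}.$$

*Proof.* Let $K$ be a fixed power of two, and let $\bar g_j$ average $g_j$ over dyadic intervals of length $h/K$. On such an interval $I$ we have $|g_j-\bar g_j|^2\le|I|\int_I(g_j')^2$. So $g_j-\bar g_j$ has empirical and $L_2$ norms at most $CK^{-1}\|g_j\|_{h,s}$.

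The quantity $\|\sum_j\bar g_j\|_n^2$ involves only pairs of coordinates. By Condition D it equals $\int(\sum_j\bar g_j)^2\pi+o(1)\sum_j\int\bar g_j^2$. This is at least $c\sum_j\int\bar g_j^2$, because the $\bar g_j$ are orthogonal under Lebesgue measure. Therefore

$$\sum_j\int g_j^2\le C\Big\|\sum_jg_j\Big\|_n^2+CK^{-2}\sum_j\|g_j\|_{h,s}^2 .$$

Use (A.3) and take $K$ large. $\square$

Fix a coordinate $j$ and write $a(f,\phi)=\langle f,\phi\rangle_n+h^{2k}\int f^{(k)}\phi^{(k)}$ for functions of $x_j$. For a finite signed measure $\mu$ on $[0,1]$, let $S_j\mu$ solve

$$a(S_j\mu,\phi)=\int\phi\,d\mu$$

for all $\phi$ in the Sobolev space of order $k$. The solution exists and is unique by Lemma 3. A function or vector $z$ is identified with the measure that puts mass $z_i/n$ at $x_{j,i}$. Then $S_jz$ is the ordinary smoothing spline of $z$, and $S_j$ reproduces polynomials. Put $[\mu]_J=h^{-1}\sup_{I\subset J}|\mu(I)|$, the supremum being over intervals.

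Exponential decay of spline smoothers is well known (Nychka 1995). We prove the form we need by the conjugation method of Combes & Thomas (1973).

**Lemma 4.** *For $0\le s\le2k-1$,*

$$h^s\sup_J|(S_j\mu)^{(s)}|\le C\sum_{J'}e^{-c\operatorname{dist}(J,J')/h}[\mu]_{J'},$$

*with an essential supremum when $s=2k-1$.*

*Proof.* By linearity, assume that $\mu$ is carried by one cell $J'$, and fix $x'\in J'$. Put $f=S_j\mu$, $w(x)=e^{\theta(x-x')/h}$ and $g=wf$. Leibniz's rule and Lemma 3 give, for small fixed $|\theta|$,

$$a(f,w^2f)=a(g/w,wg)\ge a(g,g)-C|\theta|\,\|g\|_{h,k}^2\ge c\|g\|_{h,k}^2 .$$

The left side equals $\int wg\,d\mu$. Integration by parts on $J'$ bounds this by $Ch^{1/2}[\mu]_{J'}\|g\|_{h,k}$. Hence $\sup|g|\le Ch^{-1/2}\|g\|_{h,k}\le C[\mu]_{J'}$. Using both signs of $\theta$ proves the case $s=0$.

On $(0,1)$ we have, in the sense of distributions,

$$(-1)^kh^{2k}f^{(2k)}=\mu-fP_n. \tag{A.4}$$

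So the oscillation $o_J$ of $f^{(2k-1)}$ inside $J$ is at most $Ch^{1-2k}([\mu]_J+\sup_J|f|)$. Subtracting a Taylor polynomial of degree $2k-1$ and applying Markov's polynomial inequality gives $h^s\sup_J|f^{(s)}|\le C(\sup_J|f|+h^{2k-1}o_J)$. This proves the remaining cases. $\square$

Call a family of nonnegative random variables *tame* if each moment is bounded uniformly in $n$, $f_0$ and the index. The maximum of $O(n)$ tame variables is $o_p(n^\epsilon)$ for every $\epsilon>0$. By Doob's inequality and (A.2), the variables

$$\zeta_I=(n/|I|)^{1/2}\sup_{I'\subset I}\big|\langle\varepsilon,1_{I'}(x_j)\rangle_n\big|,\qquad|I|\ge c\ell_*,$$

are tame, where $I'$ ranges over intervals. Write $e_j=f_{0j}-\tilde f_j$ and $e_{-j}=\sum_{l\ne j}e_l$.

**Lemma 5.** *Let $f_0\in\mathcal F_q$. There are nonrandom $u_{j,J}\ge0$ with $\sum_Jhu_{j,J}^q\le C$, and tame $Z_{j,J}$ and $Z_0$, such that the following hold after constants are suitably allocated among the $\tilde f_j$.*

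*(a) For $m\le s\le2k-1$,*

$$h^{s-m}\sup_J|(S_jf_{0j})^{(s)}|\le u_{j,J},\qquad h^{s-m}\sup_J|(\tilde f_j-S_jf_{0j})^{(s)}|\le Z_{j,J}.$$

*In particular, $U_j\le u_{j,J}+Z_{j,J}$ on $J$.*

*(b) If $|I|\ge c\ell_*$, then $\langle|e_{-j}|,1_I(x_j)\rangle_n\le CZ_0h^m|I|$.*

*Proof.* Let $Q_J$ be a best polynomial approximation of $f_{0j}$ on $J^*$. Compare these polynomials on the overlaps of successive triples, and extrapolate their differences. This gives

$$\sup_{J'}|f_{0j}-Q_J|\le C\{1+\operatorname{dist}(J,J')/h\}^{m-1}\sum_{J''}\omega(f_{0j},J''^*),$$

where $J''$ runs over the cells from $J$ to $J'$. Apply Lemma 4 to $f_{0j}-Q_J$. We obtain the first bound in (a), and also $\sup_J|S_jf_{0j}-f_{0j}|\le h^mu_{j,J}$, with

$$u_{j,J}=Ch^{-m}\sum_{J'}e^{-c\operatorname{dist}(J,J')/h}\,\omega(f_{0j},J'^*).$$

The triples split into three disjoint families, and convolution with a geometric sequence is bounded on $\ell^q$ for every $q>0$. Hence $\sum_Jhu_{j,J}^q\le C$.

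Since $(nh)^{-1/2}\asymp h^m$, we have $[\varepsilon]_J\le Ch^m\zeta_J$. By Lemma 4, $h^{s-m}\sup_J|(S_j\varepsilon)^{(s)}|$ is tame for $0\le s\le2k-1$. This finishes the proof when $p=1$.

Let $p\ge2$, so that $q\ge1$ and $\sum_Jhu_{j,J}\le C$. Put $\bar e_j=f_{0j}-S_j(f_{0j}+\varepsilon)$. By the preceding bounds, $h^{-m}|\bar e_j|_*$ is tame. The normal equations of the pilot are

$$\tilde f_j=S_jf_{0j}+S_j\varepsilon+w_j,\qquad w_j=S_je_{-j},$$

so $e_j=\bar e_j-w_j$. Allocate constants so that $\int w_j=0$ for $j\ge2$. Test the equation for $w_j$ against $w_j$, sum over $j$, and use (A.2):

$$\Big\|\sum_jw_j\Big\|_n^2+h^{2k}\sum_j\int\big(w_j^{(k)}\big)^2=\sum_{j\ne l}\langle\bar e_l,w_j\rangle_n\le C\sum_{j\ne l}|\bar e_l|_*|w_j|_* .$$

Lemma 3 and (A.3) now give $|w_j|_*\le C\sum_l|\bar e_l|_*$. Thus $Z_0=h^{-m}\sum_l|e_l|_*$ is tame, and (b) follows from (A.2). In particular $[e_{-j}]_J\le CZ_0h^m$. Lemma 4 then bounds the derivatives of $w_j$, which completes (a). $\square$

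Since $u_{j,J}\le Ch^{-1/q}$, part (a) implies that for each fixed $t\ge0$,

$$E\sum_Jh\sup_J(1+U_j)^t\le Ch^{-(t/q-1)_+}. \tag{A.5}$$

## A.3 The Upper Bound

We construct a partition adapted to $f_{0j}$. On each piece, either the penalty is small on a fixed fraction of the piece, or the pilot is already accurate.

Fix $j$. For dyadic $I$ with $|I|\le h$, put

$$A_I=(h/|I|)^\beta,\qquad\eta_I=|I|^mA_I,\qquad\bar u_I=\max\{u_{j,J}:J\cap I^*\ne\emptyset\}.$$

**Lemma 6.** *There is a nonrandom dyadic partition $\mathcal P$ of $[0,1]$, in which adjacent lengths differ by a factor of at most two, such that every $I\in\mathcal P$ satisfies*

$$c\ell_*\le|I|\le h,\qquad\omega(f_{0j},I^*)\le\eta_I,\qquad\bar u_I\le A_I,$$

*and such that $\sum_{I\in\mathcal P}|I|A_I^q\le C$.*

*Proof.* Call $I$ *heavy* if $|I|>h$, or $\omega(f_{0j},I^*)>\eta_I$, or $\bar u_I>A_I$. Both $\eta_I$ and $A_I$ increase to infinity as $|I|$ decreases. So only finitely many intervals are heavy, and heaviness passes from $I'$ to $I$ whenever $|I'|\le|I|$ and $I'^*\subset I^*$.

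Let $\mathcal P$ consist of the maximal dyadic intervals that are not heavy. Suppose that $I,I'\in\mathcal P$ are adjacent and $|I'|\le|I|/4$. The parent of $I'$ is heavy and its triple lies in $I^*$. Then $I$ is heavy, a contradiction.

Members of length $h$ contribute at most $1$ to the sum. The others have heavy parents. It therefore suffices to bound $\sum|I|A_I^q$ over heavy $I$ with $|I|\le h$.

First consider the intervals with $\bar u_I>A_I$. At each length, the intervals whose triples meet a given cell have total length at most $3h$. Summing a geometric series over lengths bounds their contribution by $C\sum_Jhu_{j,J}^q\le C$.

Next list the intervals with $\omega(f_{0j},I^*)>\eta_I$ in order of increasing length. Keep an interval if its triple is disjoint from the triples already kept. Every listed $I$ has $I^*$ meeting $I'^*$ for some kept $I'$ with $|I'|\le|I|$. Given $I'$, there are boundedly many such $I$ of each length. Moreover $|I|A_I^q=h^{\beta q}|I|^{1-\beta q}$ decreases geometrically as the length doubles. Their contribution is therefore at most

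$$C\sum_{\text{kept }I'}|I'|A_{I'}^q\le C\sum_{\text{kept }I'}|I'^*|\left(\frac{\omega(f_{0j},I'^*)}{|I'^*|^m}\right)^q\le CL^q .$$

Finally, $|I|A_I^q\le C$ implies $|I|\ge c\ell_*$. $\square$

**Lemma 7.** *For the weights (2) and $f_0\in\mathcal F_q$, we have $EB(\lambda)\le Ch^{2m-(\alpha_1)_+}$.*

*Proof.* Fix $j$. For $I\in\mathcal P$ put $\xi_I=1+Z_0+\zeta_I+\max\{Z_{j,J}:J\cap I^*\ne\emptyset\}$. These variables are tame. Lemmas 5 and 6 give $|\tilde f_j^{(m)}|\le A_I+\xi_I$ on $I^*$. Hence there is a polynomial $Q_I$ with

$$\sup_{I^*}|e_j-Q_I|\le C\eta_I\xi_I. \tag{A.6}$$

Let $E_I=\{x\in I:U_j(x)\ge(h/|I|)^{m/\gamma}\}$. By (2),

$$\lambda_j\le C|I|^{2m}\quad\text{on }E_I. \tag{A.7}$$

Call $I$ *flexible* if $|E_I|\ge|I|/\{2m(d+1)\}$.

*Step 1: if $I$ is not flexible, then (A.6) holds with $Q_I=0$.*

Divide $I$ into $2m(d+1)$ equal parts. In every second part choose an interior point that is neither in $E_I$ nor a design point. Group these points into $m$ consecutive blocks of $d+1$ points.

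Consider one block $t_0<\dots<t_d$, and let $M$ be the B-spline with these knots and integral one. It is nonnegative, unimodal, supported on $[t_0,t_d]$ and bounded by $d/(t_d-t_0)\le C/|I|$. It also represents the divided difference (de Boor 2001):

$$d!\,[t_0,\dots,t_d]F=\int M\,dF^{(d-1)}.$$

Take $F=\tilde f_j^{(r)}$, so that $F^{(d-1)}=\tilde f_j^{(2k-1)}$. At the knots, $|F|\le h^{m-r}(h/|I|)^{m/\gamma}$. The pilot residual is $e_j+\varepsilon+e_{-j}$, so (A.4) gives

$$|\langle e_j+\varepsilon+e_{-j},M\rangle_n|\le Ch^{2k}|I|^{-d}h^{m-r}(h/|I|)^{m/\gamma}=C\eta_I .$$

Note that $\eta_I=h^m(h/|I|)^{\beta-m}$ with $\beta-m>1$. The level sets of $M$ are intervals, so

$$|\langle\varepsilon,M\rangle_n|\le C\zeta_I(n|I|)^{-1/2}\le C\zeta_I\eta_I .$$

Lemma 5(b) gives $|\langle e_{-j},M\rangle_n|\le CZ_0\eta_I$. Both bounds hold for all choices of knots at once. Together with (A.6), they show that $|\langle Q_I,M\rangle_n|\le C\eta_I\xi_I$.

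The set $\{M\ge1/(2|I|)\}$ is an interval of length at least $c|I|$, so $\langle1,M\rangle_n\ge c$. By the intermediate value theorem, $|Q_I|\le C\eta_I\xi_I$ at some point of $[t_0,t_d]$. The $m$ blocks give $m$ such points, separated by $c|I|$. Lagrange interpolation then bounds $|Q_I|$ by $C\eta_I\xi_I$ on all of $I^*$. This proves Step 1, and we set $Q_I=0$ whenever $I$ is not flexible.

*Step 2: joining the polynomials.*

Let $I$ be flexible and let $Q$ be a polynomial. We claim that there is a polynomial $\psi$, with $\sup_I|\psi|\le C|I|^{-m}\sup_I|Q|$, such that

$$H(x)=\int_{E_I\cap[0,x]}\frac{(x-t)^{m-1}}{(m-1)!}\,\psi(t)\,dt$$

equals $Q$ to the right of $I$. This requirement prescribes the $m$ moments $\int_{E_I}t^i\psi(t)\,dt$, $i<m$. Rescale $I$ to $[0,1]$. The set $E_I$ then has measure bounded below, so Remez's inequality gives $\int_{E_I}\psi^2\ge c\sup_I\psi^2$ for all polynomials $\psi$. The Gram matrix of the moment equations thus has a bounded inverse, which proves the claim.

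The function $H$ vanishes to the left of $I$, satisfies $|H|\le C\sup_I|Q|$ on $I$, and has $H^{(m)}=\psi1_{E_I}$.

Now let $I,I'$ be consecutive members of $\mathcal P$, and put $Q=Q_{I'}-Q_I$. Applying (A.6) on $I^*\cap I'^*$ and extrapolating gives $|Q|\le C\eta_I(\xi_I+\xi_{I'})$ on $I\cup I'$. If $Q\ne0$, then one of the two intervals is flexible, and we construct $H$ on it.

Let $G_j$ be the polynomial of the leftmost interval plus the sum of all these functions $H$. On each $I$, the function $G_j$ differs from $Q_I$ by at most two transitions. By (A.2), (A.6) and (A.7),

$$\|e_j-G_j\|_n^2+\int\lambda_j\big(G_j^{(m)}\big)^2\le C\sum_{I\in\mathcal P}|I|\eta_I^2\xi_I^2 .$$

The right side has expectation at most $Ch^{2m}\sum_I|I|A_I^{2-2m/\beta}$. Lemma 6 gives $1\le A_I\le Ch^{-\beta/(\beta q-1)}$ and $\sum_I|I|A_I^q\le C$. So this expectation is at most $Ch^{2m-(\alpha_1)_+}$.

*Step 3: the competitor.*

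Use $g=\sum_j(\tilde f_j+G_j)$ in the definition of $B(\lambda)$. Since $g-f_0=\sum_j(G_j-e_j)$, it remains to bound $R_\lambda(\tilde f)$. By (2) and (A.5),

$$ER_\lambda(\tilde f)\le Ch^{2m}\sum_jE\int(1+U_j)^{(2-2\gamma)_+}\le Ch^{2m-(2-q-2\gamma)_+/q}.$$

Because $2m/\beta<2\gamma$ and $\alpha_1=(2-q-2m/\beta)/(q-1/\beta)$, we have $(2-q-2\gamma)_+/q\le(\alpha_1)_+$. $\square$

*Proof of Theorem 2, upper bound.* Let $D$ be dyadic of length $h$. Then $\Gamma_j^{-1}(D)$ has length at most $2h$ and meets at most three cells. By (A.2), each cell meets boundedly many of these sets. Applying Lemma 1 to each $D$ gives

$$N_j\le C\sum_J\Big(1+h\sup_J\lambda_j^{-1/(2m)}\Big)\le C\sum_J\sup_J(1+U_j)^{\gamma/m}.$$

By (A.5),

$$EN(\lambda)/n\le Ch^{2m-(\alpha_2)_+}. \tag{A.8}$$

Theorem 1 and Lemma 7 now give

$$E\big\{\|\hat f-f_0\|_n^2+R_\lambda(\hat f)\big\}\le Ch^{2m-\alpha}. \tag{A.9}$$

This is the upper bound. $\square$

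## A.4 Lower Bounds

For every interval $I$ with $|I|\gg(\log n)^2/n$, there is a smooth function $\phi_I(x_1)$ supported inside $I$ such that

$$|\phi_I^{(s)}|\le C|I|^{-s}\ \ (s\le2k),\qquad\|\phi_I\|_n^2\asymp|I|,\qquad\langle\phi_I,x_1^s\rangle_n=0\ \ (s<2k).$$

To construct it, place $2k+1$ disjoint rescaled copies of a fixed bump in $I$, and choose a unit coefficient vector that solves the $2k$ linear constraints.

Suppose that a smooth $g$ is supported on an interval of length $\ell$ and has $|g^{(m)}|\le\kappa\ell^{-1/q}$. Then $\omega(g,I)\le C\kappa\ell^{-1/q}\min(|I|,\ell)^m$, and $\omega(g,I)=0$ if $I$ misses the support. In a disjoint family, the intervals of length at most $\ell$ that meet the support have total length at most $3\ell$. Boundedly many longer ones meet it. Since $mq\ge1$, it follows that $g\in\mathcal W_q$ for small $\kappa$.

**Lemma 8.** *Let $f_0$ be a nonzero multiple of $\phi_I$, where $c\ell_*\le\ell=|I|\le h$. If $p\ge2$, assume $\ell(h/\ell)^{2m}\to0$. There is a constant $K_0$ such that, for large $n$, the conditions*

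$$\lambda_j\ge K_0\ell^{2m}\ \text{ for all }j,\qquad C_0\sigma^2(N(\lambda)+T)/n\le\|f_0\|_n^2$$

*imply $\|\hat f-f_0\|_n\ge\|f_0\|_n/2$.*

*Proof.* Since $B(\lambda)\le\|f_0\|_n^2$, inequality (3) gives $\|\hat f\|_n\le3\|f_0\|_n$ and

$$\sum_j\int\big(\hat f_j^{(m)}\big)^2\le2K_0^{-1}\ell^{-2m}\|f_0\|_n^2 .$$

Subtracting a Taylor polynomial on $I$ gives $|\langle\hat f_1,f_0\rangle_n|\le CK_0^{-1/2}\|f_0\|_n^2$.

For $j\ge2$ we may assume $\int\hat f_j=0$. Lemma 3 with $s=m$ gives $|\hat f_j|_*\le C(h/\ell)^m\|f_0\|_n$. By (A.2),

$$|\langle\hat f_j,f_0\rangle_n|\le C\ell\sup|f_0|\,|\hat f_j|_*\le C\ell^{1/2}(h/\ell)^m\|f_0\|_n^2=o(\|f_0\|_n^2).$$

For large $K_0$ we get $\langle\hat f,f_0\rangle_n\le\|f_0\|_n^2/2$, and Cauchy–Schwarz finishes the proof. $\square$

*Proof of Proposition 1.* (a) Give independent random signs to the terms of $f_0=\kappa h^m\sum_J\pm\phi_J$. All these functions lie in $\mathcal F_q$ for small $\kappa$. The $1/h$ terms are orthogonal, with squared norms of order $1/n$. Each therefore contributes at least $c/n$ to the Bayes risk.

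(b) Divide $[0,1]$ into intervals $I$ of equal length $b\asymp n^{-1/(\nu+1)}$. For a linear smoother $\mathbf A$, put $a_I=\langle\mathbf A\phi_I,\phi_I\rangle_n/\|\phi_I\|_n^2$. Its risk at $\kappa b^{m-1/q}\phi_I$ is at least $c(1-a_I)^2b^\nu+\sigma^2n^{-1}\sum_{I'}a_{I'}^2$. The average over $I$ is at least $c\min\{b^\nu,(nb)^{-1}\}$.

(c) Take $|I|=\ell=\kappa h$ and $f_0=\kappa\ell^{m-1/q}\phi_I$. For small fixed $\kappa$ we have $\lambda_j\ge K_0\ell^{2m}$. Also $N(\lambda)/n\le Ch^{2m}$, whereas $\|f_0\|_n^2\asymp h^\nu\gg h^{2m}$. Lemma 8 applies with probability tending to one.

(d) Here $m\ge2$. For a small $t>0$, put

$$\mu_0=h^{2m+t},\qquad b=h^{1+2t/(2m-1)},\qquad\ell^{2m-1/q}=\mu_0 .$$

Then $\mu_0\asymp n^{-1/2}b^{m-1/2}$, and $(nb)^{-1}$ exceeds $h^{2m}$ by a power of $n$. Since $\nu<2m-1/q$, we can choose $t$ so small that $\ell^\nu\gg(nb)^{-1}$ and $b,\ell\ge h^3$. We show that the worst-case risk is at least $c/(nb)$.

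Suppose that $\mu\le\mu_0$, and take $f_0=0$. Optimality gives $|\langle y-\hat f,\phi\rangle_n|\le\mu V(\phi)$ for all smooth $\phi$. For $\phi=\phi_I/\|\phi_I\|_n$ with $|I|=b$, the right side is at most $Cn^{-1/2}$. Hence

$$E\langle\hat f,\phi\rangle_n^2\ge E\big(|\langle\varepsilon,\phi\rangle_n|-Cn^{-1/2}\big)_+^2\ge c/n .$$

Sum over $\lfloor1/b\rfloor$ disjoint intervals.

Suppose instead that $\mu>\mu_0$, and put $b'=\kappa b$. For smooth $v$, apply Lemma 2 with $\lambda^{-1}=b'^{-2m}\{1+|v^{(m)}|/V(v)\}$, reading $0/0$ as $0$. Then $N(\lambda)\le C/b'$ and $R_\lambda(v)\le b'^{2m}V(v)^2$. For small $\kappa$, on the event $T\le1/b$,

$$\langle\varepsilon,v\rangle_n\le C(nb')^{-1/2}\|v\|_n+\tfrac12\mu V(v).$$

By smoothing, this extends to every $v$ with $V(v)<\infty$.

Take $f_0=\kappa\ell^{m-1/q}\phi_I$ with $|I|=\ell$. Taylor's formula gives $|\langle f_0,v\rangle_n|\le C\kappa\mu_0V(v)\le\frac12\mu V(v)$. Comparing $\hat f$ with the zero function gives $\|\hat f\|_n^2+2\mu V(\hat f)\le2\langle f_0+\varepsilon,\hat f\rangle_n$. Hence $\|\hat f\|_n^2\le C/(nb')$ on the same event. Since $\|f_0\|_n^2\asymp\ell^\nu\gg(nb)^{-1}$, the claim follows. $\square$

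*Proof of Theorem 2, lower bound.* If $\alpha=0$, use Proposition 1(a). Two cases remain.

*Case (i): $\alpha_1>\max\{0,\alpha_2\}$.* Let $|I|=\ell=\ell_*$ and $A=(h/\ell)^\beta=\ell^{-1/q}$. Take $f_0=\kappa\ell^mA\phi_I$. For small fixed $\kappa$, we have $f_0\in\mathcal F_q$ and $\|f_0\|_n^2\asymp h^{2m-\alpha_1}$.

Let $F$ solve $(-1)^kh^{2k}F^{(2k)}=f_0P_n$ and vanish to the left of $I$. The $2k$ vanishing moments make $F$ vanish to the right of $I$ as well. Direct integration gives

$$h^{s-m}|F^{(s)}|\le C\kappa A(\ell/h)^{2k+m-s},\qquad0\le s\le2k-1 .$$

For $s\le r$ this is at most $C\kappa A(\ell/h)^{m+d}=C\kappa(h/\ell)^{m/\gamma}$.

Since $a(F,\phi)=\langle F+f_0,\phi\rangle_n$, we have $S_1f_0=F-S_1F$. By Lemma 4, the same bound $C\kappa(h/\ell)^{m/\gamma}$ holds for $h^{s-m}|(S_1F)^{(s)}|$.

The quantity $(h/\ell)^{m/\gamma}$ grows like a power of $n$. So Lemma 5(a) gives $\max_j\sup(\delta+U_j)\le C\kappa(h/\ell)^{m/\gamma}$ with probability tending to one. On this event, $\lambda_j\ge c\kappa^{-2\gamma}\ell^{2m}\ge K_0\ell^{2m}$ for small $\kappa$.

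By (A.8), $(N(\lambda)+T)/n=o_p(\|f_0\|_n^2)$. If $p\ge2$, then $q\ge1$ and $\alpha_1>0$ force $\beta q>2m$. Hence $\ell(h/\ell)^{2m}=\ell^{1-2m/(\beta q)}\to0$. Lemma 8 gives the lower bound.

*Case (ii): $\alpha=\alpha_2>0$.* Let $\psi$ be smooth and compactly supported, with $\psi^{(m)}=1$ on $[-1,1]$. Take

$$f_0=\kappa h^{m-1/q}\,\psi\big((x_1-\tfrac12)/(Kh)\big).$$

Integration by parts shows that $f_0-S_1f_0=S_1\mu$, where $d\mu=(-1)^kh^{2k}f_0^{(2k)}dx$. Lemma 4 gives $|(f_0-S_1f_0)^{(m)}|\le C\kappa h^{-1/q}K^{-2k}$. On the cell $J_0=[\frac12,\frac12+h)$, we have $f_0^{(m)}=\kappa h^{-1/q}K^{-m}$.

Since $2k>m$, we may fix $K$ so large that the second quantity is at least twice the first. Then fix $\kappa$ so that $f_0\in\mathcal F_q$. By Lemma 5(a), with probability tending to one, $U_1\ge ch^{-1/q}$ on $J_0$. Consequently

$$\lambda_1\le Cb^{2m}\ \text{ on }J_0,\qquad b=h^{1+\gamma/(mq)}.$$

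The assumption $\gamma<2m^2q$ ensures that $b\gg(\log n)^2/n$.

Place $\lfloor h/(K'b)\rfloor$ disjoint intervals $I$ of length $K'b$ in $J_0$. Let $\phi$ be the projection of $\varepsilon$ on the span of their functions $\phi_I$. By the law of large numbers for $\chi^2$ variables, with probability tending to one,

$$\langle\varepsilon,\phi\rangle_n=\|\phi\|_n^2\ge cK'^{-1}h^{2m-\alpha},\qquad R_\lambda(\phi)\le CK'^{-2m}\|\phi\|_n^2 .$$

The normal equation $\langle y-\hat f,\phi\rangle_n=\int\lambda_1\hat f_1^{(m)}\phi^{(m)}$ and Cauchy–Schwarz then give

$$\|\hat f-f_0\|_n\ge\|\phi\|_n-CK'^{-m}R_\lambda(\hat f)^{1/2}.$$

By (A.9) and Markov's inequality, $R_\lambda(\hat f)\le Ch^{2m-\alpha}$ with probability at least $3/4$. The constants do not depend on $K'$, and $m>1/2$. For large fixed $K'$, we conclude that $\|\hat f-f_0\|_n^2\ge ch^{2m-\alpha}$ with probability at least $1/2$. $\square$

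*Proof of Corollary 2.* The stated condition is equivalent to $\alpha=0$. For $\gamma<2m^2q$, the result follows from Theorem 2 and Proposition 1(a).

If $\gamma\ge2m^2q$, the condition fails. Choose $q'$ with $\gamma/(2m^2)<q'<\gamma/m$. Then $q'>q$, so $\mathcal F_{q'}\subset\mathcal F_q$. Theorem 2 applies to $q'$ with $\alpha_2>0$, and gives the polynomial loss. $\square$
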